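# A short convergence proof for the linearized generalized alternating direction method of multipliers for three-block convex minimization with two orthogonal coefficient matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Peng extended the linearized generalized alternating direction method of multipliers (L-GADMM) to separable convex programs with three blocks, and analysed separately the three cases in which two coefficient matrices are orthogonal. We give one short, self-contained proof of their convergence theorem in all three cases. As in their analysis, the Lagrangian has a saddle point and the proximal matrices are positive definite. The relaxation factor lies in $(0,2)$ when the first two coefficient matrices are orthogonal, and in $(0,1]$ otherwise. The proof rests on a single inequality, and it removes the lower bounds on the proximal matrices that were imposed in one case. The same inequality gives the worst-case $\mathcal O(1/t)$ rate for the ergodic primal-dual gap and for the squared length of the last step. An example shows that the norm in one of the original ergodic bounds must be corrected.

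**Keywords** Linearized generalized alternating direction method of multipliers; Three-block separable convex minimization; Global convergence; Convergence rate.

## 1 Introduction

The alternating direction method of multipliers (ADMM) [1, 2] solves the two-block convex model

$$\min\{f_1(x_1)+f_2(x_2)\mid A_1x_1+A_2x_2=b,\ x_1\in\mathcal X_1,\ x_2\in\mathcal X_2\} \tag{1.1}$$

by minimizing the augmented Lagrangian in each block in turn and then updating the multiplier; see [3] for a survey. Eckstein and Bertsekas [4] introduced a relaxation factor $\beta\in(0,2)$, which gives the generalized ADMM. Its version with proximal terms (L-GADMM) was analysed by Fang et al. [5] through variational inequalities, and by Adona et al. [6] through a hybrid proximal extragradient framework. For the unrelaxed two-block ADMM, Lu and Yang [7] obtained the ergodic rate in a few lines by viewing the method as a proximal point iteration.

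This paper concerns the three-block model

$$\min\{f_1(x_1)+f_2(x_2)+f_3(x_3)\mid A_1x_1+A_2x_2+A_3x_3=b,\ x_i\in\mathcal X_i\}, \tag{1.2}$$

where $A_i\in\Re^{p\times n_i}$, $b\in\Re^p$, the sets $\mathcal X_i\subseteq\Re^{n_i}$ are nonempty, closed and convex, and the functions $f_i:\Re^{n_i}\to\Re$ are convex. We assume that its Lagrangian has a saddle point.

Chen et al. [8] showed that the direct extension of ADMM to (1.2) can diverge, but converges when two of the $A_i$ are orthogonal. Zhang and Peng [9] studied the corresponding extension of the L-GADMM. To state it, fix $\rho>0$ and symmetric matrices $G_i\succ0$, write $\|u\|_G^2=u^\top Gu$, and put

$$P_i(y,\lambda,q)=\operatorname{argmin}\Big\{f_i(x_i)-\lambda^\top A_ix_i+\frac\rho2\|A_ix_i+q\|^2+\frac12\|x_i-y\|_{G_i}^2\ \Big|\ x_i\in\mathcal X_i\Big\}.$$

The minimizer exists and is unique by strong convexity. The scheme [9, (1.8)] is

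$$\begin{cases}
x_1^{k+1}=P_1(x_1^k,\ \lambda^k,\ A_2x_2^k+A_3x_3^k-b),\\
x_2^{k+1}=P_2(x_2^k,\ \lambda^k,\ A_1x_1^{k+1}+A_3x_3^k-b),\\
r^k=A_1x_1^{k+1}+A_2x_2^{k+1}+A_3x_3^k-b,\\
x_3^{k+1}=P_3(x_3^k,\ \lambda^k,\ \beta r^k-A_3x_3^k),\\
\lambda^{k+1}=\lambda^k-\rho\big(\beta r^k+A_3(x_3^{k+1}-x_3^k)\big),
\end{cases} \tag{1.3}$$

and its cyclic shift [9, (1.9)] is

$$\begin{cases}
x_2^{k+1}=P_2(x_2^k,\ \lambda^k,\ A_1x_1^k+A_3x_3^k-b),\\
r^k=A_1x_1^k+A_2x_2^{k+1}+A_3x_3^k-b,\\
x_3^{k+1}=P_3(x_3^k,\ \lambda^k,\ \beta r^k-A_3x_3^k),\\
\lambda^{k+1}=\lambda^k-\rho\big(\beta r^k+A_3(x_3^{k+1}-x_3^k)\big),\\
x_1^{k+1}=P_1(x_1^k,\ \lambda^{k+1},\ A_2x_2^{k+1}+A_3x_3^{k+1}-b).
\end{cases} \tag{1.4}$$

The main result of Zhang and Peng [9, Theorems 3.4 and 3.5] is convergence from any starting point in each of the following cases:

- **(A)** $A_1^\top A_2=0$ and $\beta\in(0,2)$, for the scheme (1.3);
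- **(B)** $A_2^\top A_3=0$ and $\beta\in(0,1]$, for the scheme (1.4);
- **(C)** $A_1^\top A_3=0$ and $\beta\in(0,1]$, for the scheme (1.4).

In case (B) they also require

$$G_i\succeq\rho(1-\beta)A_i^\top A_i\qquad(i=1,3). \tag{1.5}$$

Their proof uses three auxiliary sequences, nine block matrices, six lemmas and three contraction theorems. Case (A) can instead be reduced to [5, 6] by merging the orthogonal blocks, which leaves the work to the two-block theory. That reduction does not cover the other cases: in (B) only one of the orthogonal blocks is relaxed, and in (C) the multiplier is updated between them. The later paper [10] applies the block-matrix technique to a different, partially parallel scheme. We know of no treatment of all three cases other than [9].

We prove the full result, without (1.5), from one inequality (Lemma 3.1). The observation behind it is that orthogonality lets us write the optimality conditions for $x_1$ and $x_2$ with *the same value of $x_3$*. After that, orthogonality is not used again, and the cross terms cancel by polarization. No matrix factorization or two-block convergence theorem is needed. The inequality gives the ergodic rate by summation, and the nonergodic rate by applying it to the differences of the iterates.

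Several ingredients are borrowed. Merging orthogonal blocks comes from [8], and adding optimality conditions to obtain a decreasing quadratic function is classical [3]. The auxiliary points, and the norms in cases (A) and (C), are those of [5, 9]. The two measures of accuracy follow He and Yuan [11, 12]. Our contribution is the common, direct computation, together with the correct norm in case (B).

Sect. 2 fixes the notation. Sect. 3 proves global convergence, and Sect. 4 derives the rates. Sect. 5 gives an example concerning the norm in case (B), and Sect. 6 concludes.

## 2 Preliminaries

Write $x=(x_1,x_2,x_3)$, $w=(x,\lambda)$, $f(x)=\sum_if_i(x_i)$, $A=(A_1,A_2,A_3)$, $G=\operatorname{diag}(G_1,G_2,G_3)$ and $\Omega=\mathcal X_1\times\mathcal X_2\times\mathcal X_3\times\Re^p$. With the Lagrangian $L(x,\lambda)=f(x)-\langle\lambda,Ax-b\rangle$, define the gap

$$\Phi(w',w)=L(x',\lambda)-L(x,\lambda')=f(x')-f(x)+\langle w'-w,F(w)\rangle,$$

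where $F(w)=(-A^\top\lambda,\,Ax-b)$. The function $\Phi$ is continuous, antisymmetric, and convex in its first argument. The set of saddle points of $L$ is

$$\Omega^*=\{w^*\in\Omega\mid \Phi(w,w^*)\ge0\ \text{ for all }w\in\Omega\}. \tag{2.1}$$

This is the solution set of the variational inequality in [9]. Its elements are the solutions of (1.2) paired with their Lagrange multipliers.

We make two reductions. First, replacing $(A_i,b,\lambda)$ by $(\sqrt\rho A_i,\sqrt\rho\,b,\lambda/\sqrt\rho)$ preserves $L$ and turns $\rho$ into $1$. So we take $\rho=1$.

Second, in case (A) the term $\langle A_1x_1,A_2x_2\rangle$ vanishes. The first two subproblems of (1.3) therefore form a single minimization in $(x_1,x_2)$, with proximal matrix $\operatorname{diag}(G_1,G_2)$. Call this pair the second block and leave the first block empty. Then (1.3) becomes (1.4), with the same $w^k$ and $r^k$.

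*From now on we study only (1.4), and in case (A) every term containing $A_1$ is zero.* Fix one of the three cases, and put

$$\theta=1\ \text{ in case (B)},\qquad \theta=0\ \text{ in cases (A) and (C)}.$$

Define $\tilde w^k=(x^{k+1},\tilde\lambda^k)\in\Omega$ and $s^k$ by

$$\begin{aligned}
\tilde\lambda^k&=\lambda^k-(A_1x_1^k+A_2x_2^{k+1}+A_3x_3^{k+\theta}-b),\\
s^k&=A_1x_1^{k+1}+A_2x_2^{k+1}+A_3x_3^{k+\theta}-b.
\end{aligned} \tag{2.2}$$

The optimality conditions of the three subproblems say that, for all $x_i\in\mathcal X_i$,

$$f_i(x_i^{k+1})-f_i(x_i)+\langle G_i(x_i^{k+1}-x_i^k),x_i^{k+1}-x_i\rangle\le\langle\mu_i^k,A_i(x_i^{k+1}-x_i)\rangle, \tag{2.3}$$

where

$$\mu_1^k=\lambda^{k+1}-s^k,\qquad \mu_2^k=\tilde\lambda^k,\qquad \mu_3^k=\lambda^{k+1}. \tag{2.4}$$

Indeed, the subproblems give (2.3) with $x_3^{k+1}$ in $\mu_1^k$ and $x_3^k$ in $\mu_2^k$. If $\theta=0$, then $A_1^\top A_3=0$, so the value of $x_3$ in $\mu_1^k$ does not affect (2.3). If $\theta=1$, then $A_2^\top A_3=0$, and the same is true of $\mu_2^k$.

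Distances will be measured by the quadratic form

$$\begin{aligned}
\|w\|_H^2&=\|x\|_G^2+\tfrac1\beta\|\lambda+A_3x_3\|^2-2\langle\lambda,A_1x_1+A_3x_3\rangle+\|A_1x_1\|^2-\theta\|A_3x_3\|^2\\
&=\|x\|_G^2+\big(\tfrac1\beta-1\big)\|\lambda+A_3x_3\|^2+\|\lambda-A_1x_1\|^2+(1-\theta)\|A_3x_3\|^2,
\end{aligned} \tag{2.5}$$

and the progress of the step $d^k=w^{k+1}-w^k=(d_1^k,d_2^k,d_3^k,d_\lambda^k)$ by

$$D_k=\|x^{k+1}-x^k\|_G^2+(1-\beta)\|r^k\|^2+\|s^k\|^2. \tag{2.6}$$

**Lemma 2.1** In each of the cases (A), (B), (C), $\|\cdot\|_H$ is a norm, and there is $\delta>0$, independent of $k$ and $w^0$, such that $D_k\ge\delta\|d^k\|_H^2$.

**Proof** For $\beta\le1$, the terms in the second line of (2.5) are nonnegative, and they all vanish only at $w=0$. In case (A), the inequality $\|\lambda\|^2+\|A_3x_3\|^2\ge\frac12\|\lambda+A_3x_3\|^2$ gives

$$\|w\|_H^2\ge\|x\|_G^2+\big(\tfrac1\beta-\tfrac12\big)\|\lambda+A_3x_3\|^2>0\qquad(w\ne0).$$

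Next, by (1.4) and (2.2),

$$r^k=-\tfrac1\beta(d_\lambda^k+A_3d_3^k),\qquad s^k=r^k+A_1d_1^k+\theta A_3d_3^k. \tag{2.7}$$

Substituting (2.7) into (2.6) expresses $D_k$ as a fixed quadratic form in $d^k$. This form is at least its first term, because either $\beta\le1$, or we are in case (A) and $s^k=r^k$. When the first term vanishes, the form equals $(2-\beta)\beta^{-2}\|d_\lambda^k\|^2$. It is therefore positive definite, and $\delta$ exists by equivalence of norms. □

## 3 Global convergence of the L-GADMM

All our convergence results follow from the next lemma.

**Lemma 3.1** In each of the cases (A), (B), (C), for all $k\ge0$ and $w\in\Omega$,

$$2\Phi(\tilde w^k,w)\le\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2-D_k. \tag{3.1}$$

**Proof** Put

$$a=A_1(x_1^k-x_1),\qquad c=A_3(x_3^k-x_3),\qquad \ell=\lambda^k-\lambda,$$

and let $a^+,c^+,\ell^+$ be the same vectors with $k+1$ in place of $k$. Put also

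$$\tilde c=A_3(x_3^{k+\theta}-x_3),\qquad v=A_2(x_2^{k+1}-x_2)+(Ax-b).$$

Writing $r=r^k$ and $s=s^k$, we have

$$r=a+v+c,\qquad s=a^++v+\tilde c,\qquad \ell^++c^+=\ell+c-\beta r.$$

Sum (2.3) over $i$, and add $\langle\tilde\lambda^k,Ax-b\rangle-\langle\lambda,Ax^{k+1}-b\rangle$ to both sides. Since $Ax^{k+1}-b=a^++v+c^+$, this gives

$$\begin{aligned}
&\Phi(\tilde w^k,w)+\langle G(x^{k+1}-x^k),x^{k+1}-x\rangle\\
&\quad\le\langle\ell^+-s,a^+\rangle+\langle\ell-(a+v+\tilde c),v\rangle+\langle\ell^+,c^+\rangle\\
&\quad=\langle\ell^+,a^++c^+\rangle-\langle\ell,a+c\rangle+\langle\ell+c,r\rangle
-\big[\langle r,c\rangle+\langle a+v+\tilde c,v\rangle+\langle s,a^+\rangle\big].
\end{aligned} \tag{3.2}$$

The last line comes from substituting $v=r-a-c$ in $\langle\ell,v\rangle$. The terms in the bracket satisfy

$$\begin{aligned}
2\langle r,c\rangle&=\|r\|^2+\|c\|^2-\|a+v\|^2,\\
2\langle a+v+\tilde c,v\rangle&=\|a+v\|^2+\|v+\tilde c\|^2-\|a\|^2-\|\tilde c\|^2,\\
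2\langle s,a^+\rangle&=\|s\|^2+\|a^+\|^2-\|v+\tilde c\|^2.
\end{aligned}$$

The squares $\|a+v\|^2$ and $\|v+\tilde c\|^2$ cancel in the sum. As $\tilde c=c$ for $\theta=0$ and $\tilde c=c^+$ for $\theta=1$, twice the bracket equals

$$\|r\|^2+\|s\|^2+\|a^+\|^2-\|a\|^2-\theta(\|c^+\|^2-\|c\|^2).$$

Finally,

$$\begin{aligned}
2\langle\ell+c,r\rangle&=\tfrac1\beta\big(\|\ell+c\|^2-\|\ell^++c^+\|^2\big)+\beta\|r\|^2,\\
2\langle G(x^{k+1}-x^k),x^{k+1}-x\rangle&=\|x^{k+1}-x\|_G^2-\|x^k-x\|_G^2+\|x^{k+1}-x^k\|_G^2.
\end{aligned}$$

Multiply (3.2) by two and insert these three expressions. By the first line of (2.5) and by (2.6), the result is (3.1). □

**Theorem 3.1** Suppose that $\Omega^*\neq\emptyset$. In each of the cases (A), (B), (C), and from any starting point, $\{w^k\}$ converges to a point of $\Omega^*$. In particular, $\{x^k\}$ converges to a solution of (1.2).

**Proof** Let $w^*\in\Omega^*$. Since $\Phi(\tilde w^k,w^*)\ge0$, Lemma 3.1 gives

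$$\|w^{k+1}-w^*\|_H^2\le\|w^k-w^*\|_H^2-D_k,\qquad\text{hence}\qquad \sum_{k\ge0}D_k\le\|w^0-w^*\|_H^2. \tag{3.3}$$

By Lemma 2.1, $\{w^k\}$ is bounded and $d^k\to0$. By (2.7), also $\tilde\lambda^k-\lambda^k=-r^k-\theta A_3d_3^k\to0$.

Choose a subsequence $w^{k_j}\to w^\infty\in\Omega$. Then $w^{k_j+1}$ and $\tilde w^{k_j}$ have the same limit, and (3.1) yields $\Phi(w^\infty,w)\le0$ for every $w\in\Omega$. Thus $w^\infty\in\Omega^*$. By (3.3) with $w^*=w^\infty$, the sequence $\|w^k-w^\infty\|_H$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero. □

**Remark 3.1** The hypothesis $\Omega^*\ne\emptyset$ is also used in [9], where solving (1.2) is identified with solving the variational inequality. It is necessary: Lemma 3.1 does not use it, and shows that the limit of any convergent sequence $\{w^k\}$ lies in $\Omega^*$.

## 4 Worst-case $\mathcal O(1/t)$ convergence rates

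To compare constants with [9], undo the two reductions of Sect. 2 and expand (2.5). Our objects then correspond to theirs as follows.

| Case | $\tilde w^k$ in the notation of [9] | $H$ in the notation of [9] |
|---|---|---|
| (A) | $\tilde w^k$ | $\Gamma_1$ |
| (B) | $\bar w^k$ | $Y_1+\operatorname{diag}\big(0,0,\rho(1-\beta)A_3^\top A_3,0\big)$ |
| (C) | $\hat w^k$ | $\Gamma_3$ |

### 4.1 The rate in the ergodic sense

**Theorem 4.1** In each of the cases (A), (B), (C), let $w_t=\frac1{t+1}\sum_{k=0}^t\tilde w^k$ for $t\ge0$. Then $w_t\in\Omega$ and

$$\Phi(w_t,w)\le\frac{\|w^0-w\|_H^2}{2(t+1)}\qquad\text{for all }w\in\Omega. \tag{4.1}$$

**Proof** Sum (3.1) over $k=0,\dots,t$, and use $D_k\ge0$ and the convexity of $\Omega$ and of $\Phi(\cdot,w)$. □

Cases (A) and (C) are exactly [9, Theorems 4.1 and 4.3]. Case (B) is [9, Theorem 4.2] without (1.5) and with $H$ in place of $Y_1$. These matrices agree when $\beta=1$. Sect. 5 shows that the bound with $Y_1$ is false in general.

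### 4.2 The rate in a nonergodic sense

By (3.1), $d^k=0$ implies $\tilde w^k\in\Omega^*$, so $\|d^k\|_H^2$ serves as a measure of accuracy. As in the two-block analyses [12, 13], the point is to show that it is nonincreasing. The telescoping term used for (4.3) below is taken from [5, 9].

**Theorem 4.2** Let $w^*\in\Omega^*$. In each of the cases (A), (B), (C), the sequence $\|w^{k+1}-w^k\|_H$ is nonincreasing, and

$$\|w^{t+1}-w^t\|_H^2\le\frac{\|w^0-w^*\|_H^2}{\delta(t+1)}\qquad(t\ge0). \tag{4.2}$$

In case (A), with $\varsigma_\beta=\min\{1,(2-\beta)/\beta\}$, we also have

$$\|w^{t+1}-w^t\|_H^2\le\frac1t\Big(\frac1{\varsigma_\beta}\|w^0-w^*\|_H^2+\|x_3^1-x_3^0\|_{G_3}^2\Big)\qquad(t\ge1). \tag{4.3}$$

**Proof** Add (2.3) at step $k$ with $x_i=x_i^{k+2}$ to (2.3) at step $k+1$ with $x_i=x_i^{k+1}$. The function values cancel, and

$$\langle G_i(d_i^{k+1}-d_i^k),d_i^{k+1}\rangle\le\langle\mu_i^{k+1}-\mu_i^k,A_id_i^{k+1}\rangle. \tag{4.4}$$

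The multiplier update and the formulas for $r^k,s^k,\tilde\lambda^k,\mu_i^k$ are affine, so the successive differences satisfy the same formulas with $b=0$. Hence (4.4) is precisely (2.3) for the sequence $\{d^k\}$, with $f=0$ and $b=0$, at the test point $w=0$.

The proof of Lemma 3.1 used only those formulas and (2.3) at the given test point, so it applies to $\{d^k\}$. Here $\Phi(\cdot,0)=0$, and the term corresponding to $D_k$ is nonnegative. Therefore $\|d^{k+1}\|_H\le\|d^k\|_H$. Lemma 2.1 now gives $\delta(t+1)\|d^t\|_H^2\le\sum_{k=0}^tD_k$, and (4.2) follows from (3.3).

In case (A), $D_k=\|x^{k+1}-x^k\|_G^2+(2-\beta)\|r^k\|^2$. For $k\ge1$, take $i=3$ in (4.4) at index $k-1$. Since $\mu_3^k-\mu_3^{k-1}=d_\lambda^k$,

$$2\langle d_\lambda^k,A_3d_3^k\rangle\ge2\langle G_3(d_3^k-d_3^{k-1}),d_3^k\rangle\ge\|d_3^k\|_{G_3}^2-\|d_3^{k-1}\|_{G_3}^2.$$

By (2.5) and (2.7), it follows that

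$$\begin{aligned}
\|d^k\|_H^2&=\|x^{k+1}-x^k\|_G^2+\beta\|r^k\|^2-2\langle d_\lambda^k,A_3d_3^k\rangle\\
&\le D_k/\varsigma_\beta+\|d_3^{k-1}\|_{G_3}^2-\|d_3^k\|_{G_3}^2.
\end{aligned}$$

Summing over $k=1,\dots,t$, and using monotonicity and (3.3), we obtain (4.3). □

In case (A) this contains [9, Theorems 4.4 and 4.5]. A nonergodic rate in case (C) is stated in [9] without proof, and none is given there in case (B).

## 5 An example showing that the norm in case (B) must be corrected

Let all variables be scalar, let $\mathcal X_i=\Re$, and take

$$f_1=f_2=0,\quad f_3(x_3)=3|x_3|,\quad A_1=A_3=1,\quad A_2=0,\quad b=0,\quad \rho=1,\quad \beta=G_1=G_2=G_3=\tfrac12.$$

Then (B) and (1.5) hold, and $0\in\Omega^*$. Starting from $w^0=(-18,0,20,\frac52)$, the scheme (1.4) produces

$$w^k=\big(k-18,\ 0,\ 20-k,\ \tfrac52\big)\qquad(0\le k\le20).$$

To check this, suppose it holds for some $k\le19$. Then $x_2^{k+1}=0$ and $r^k=2$. The point $x_3^k-1\ge0$ solves the $x_3$-subproblem, because $3$ is a subgradient of $f_3$ there and $3-\frac52+0-\frac12=0$. Hence $\lambda^{k+1}=\lambda^k$. The point $x_1^k+1$ solves the $x_1$-subproblem, because $-\frac52+2+\frac12=0$.

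For $t=19$, the third component of $w_t$ is $19/2$, so $\Phi(w_t,0)=57/2$. By (2.5), $\|w^0\|_H^2=362+22.5^2+20.5^2$, while $\|w^0\|_{Y_1}^2=\|w^0\|_H^2-200$. Thus

$$\|w^0\|_{Y_1}^2=1088.5\ <\ 2(t+1)\Phi(w_t,0)=1140\ <\ \|w^0\|_H^2=1288.5.$$

The bound (4.1) holds, but the bound with $Y_1$ in [9, Theorem 4.2] fails. That bound follows by summing [9, Lemma 3.4], so this lemma, on which the convergence proof of case (B) in [9] rests, fails too. The convergence statement itself is true, by Theorem 3.1.

## 6 Conclusions

When a saddle point exists and the proximal matrices are positive definite, the single inequality (3.1) proves convergence of the three-block L-GADMM in each of the cases (A), (B) and (C). It also gives the ergodic and nonergodic $\mathcal O(1/t)$ rates in all three cases. The rate constants of Zhang and Peng are recovered in cases (A) and (C). In case (B) their condition (1.5) is unnecessary, and their ergodic bound holds after a correction of the norm.
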